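\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\title{\bf How Stable Can Sorted Group Average Treatment Effects Be? Sharp Limits for Generic Machine Learning in Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning algorithms are often used to sort experimental units by their predicted treatment effects. The average effect within a sorted group (GATES) depends on the training sample, and the cross-fitting asymptotics of Imai and Li assume that this dependence vanishes quickly. We determine how small it can be for an algorithm that learns. We study the top one of $K$ groups in a balanced experiment with $n$ training units and outcomes in an interval of length one, and we allow scoring rules to use a lottery number. Among algorithms that are consistent at every population, the smallest worst-case variance of the GATES across training samples is $\{4(K-1)+o(1)\}/(n\log^2 n)$. For piecewise constant effects, and for H\"older effects with exponent at most one, we find the asymptotically exact trade-off between this variance and a vanishing regret bound of larger order than the minimax rate. No algorithm with rate-optimal regret has variance $o(1/n)$ uniformly over these classes. If a rate is required only at each fixed population, a consistent algorithm with variance $O(\rho_n)$ exists if and only if $n^2\rho_n\to\infty$. Thus, for every consistent algorithm, the stability rate assumed by Imai and Li fails for the top group at some population.

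\bigskip
\noindent{\bf Key Words:} algorithmic stability, causal heterogeneity, cross-fitting, information inequality, minimax regret, policy learning
\end{abstract}

\section{Introduction}

A common way to report treatment effect heterogeneity is to train a machine learning (ML) algorithm, rank units by the resulting score, and estimate the sorted group average treatment effects (GATES). There are two estimands. One is the GATES of the fitted scoring rule, which is random because it depends on the training sample. The other is its expectation over training samples, which describes the algorithm. \citet{IL} target the second by cross-fitting. The variance of the first across training samples is a term in their variance formula (their Theorem~5), and their asymptotic results rest on a stability assumption meant to make it negligible (their Assumption~7). We call this quantity the \emph{training variance}.

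An algorithm that ignores the data has no training variance, but it discovers nothing. In this paper, we ask how small the training variance can be for an algorithm that does discover heterogeneity. We measure discovery by regret, the expected shortfall of the top group's GATES from the best possible value. Throughout, outcomes lie in an interval of length one, half of the $n$ training units are treated, and a scoring rule may use a lottery number. The covariate distribution is unknown.

We first find the exact trade-off between regret and training variance. Suppose that the conditional average treatment effect (CATE) is constant on each of $d\ge K$ given cells, and that the worst-case regret must be at most $R\to0$. When $nR^2/d\to\infty$, the smallest worst-case training variance of the top group is
\[
\frac{4(K-1)+o(1)}{n\log^2(nR^2/d)}.
\]
The same formula holds for a CATE that is H\"older with exponent $\beta\le1$ in $D$ dimensions, with $d$ replaced by $R^{-D/\beta}$. If the regret is of the minimax order, the worst-case training variance is at least of order $1/n$. This is the order of the sampling variance of the GATES estimator itself.

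We then require only consistency, with no rate and no smoothness. The smallest worst-case training variance becomes $\{4(K-1)+o(1)\}/(n\log^2n)$. The assumption of \citet{IL}, however, concerns a fixed population, and there the answer is different. A consistent algorithm can have training variance $O(\rho_n)$ at every population if and only if $n^2\rho_n\to\infty$. Their rate corresponds to a variance of $o(n^{-2})$, which lies just on the impossible side of this boundary.

\paragraph{Related Literature.}
GATES were introduced by \citet{CDDF}. \citet{HY} show that the cross-fitted estimator can have a non-normal limit when all effects are zero, a case in which the stability assumption of \citet{IL} holds trivially. That assumption is therefore not sufficient for normality. We address the complementary question of which algorithms can satisfy it. Stability conditions also underlie the cross-validation asymptotics of \citet{AZ} and \citet{BBJM}, while \citet{Fava} develops inference for estimands that depend on the fitted models. \citet{LB} show that the expected performance of a black-box algorithm is hard to test. Their argument constructs an unfavorable algorithm, whereas our lower bounds apply to every algorithm that meets the regret requirement.

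The closest work is on treatment choice. \citet{KLQ} minimize mean square regret, which is squared regret plus the variance of welfare, and obtain logistic fractional rules. Their criterion keeps both terms on the $1/n$ scale. \citet{BOS} formulate the frontier between expected regret and the variance of welfare across training samples, and study which features of an algorithm control the variance. We locate the worst-case version of this frontier, with its constant, for the problem of selecting a fraction $1/K$ of the population. To our knowledge, the logarithmic law, the existence of consistent algorithms with uniformly $o(1/n)$ training variance, and the $n^{-2}$ boundary are new.

Trade-offs of a similar spirit are known for the sensitivity of an estimator to one observation \citep{CLB}, for bandit allocations \citep{CL}, and for the newsvendor problem \citep{BR}. Our tools also have precedents. The lower bounds integrate the Cram\'er--Rao inequality and its second-order version \citep{Bha} along a path, as in work on the bias--variance trade-off \citep{DS}. Randomizing an unknown scale log-uniformly is familiar from online search \citep{EFKT}, and the benefit of optimizing over a curved set is familiar from online learning \citep{HLGS}.

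\section{The Trade-off between Regret and Stability}

We begin with algorithms whose regret is bounded uniformly over a class of populations. Section~\ref{sec:cons} treats algorithms that are only consistent.

\subsection{Setup}

Unit $i$ has potential outcomes $Y_i(0),Y_i(1)$, a binary treatment $T_i$, an observed outcome $Y_i=Y_i(T_i)$, and covariates $X_i=(W_i,L_i)$ with $W_i\in[0,1]^D$. The dimension $D$ and the number of groups $K\ge2$ are fixed. We maintain three assumptions.

\begin{assumption}[Sampling and Randomization]\label{a1}
The training data consist of an even number $n$ of independent units from a population $\cP$. A uniformly chosen half of them are treated, independently of covariates and potential outcomes.
\end{assumption}

\begin{assumption}[Bounded Outcomes]\label{a2}
$Y_i(0),Y_i(1)\in[-1/2,1/2]$.
\end{assumption}

\begin{assumption}[Lottery Number]\label{a3}
$L_i$ is uniform on $(0,1)$ and independent of $(W_i,Y_i(0),Y_i(1))$.
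\end{assumption}

A researcher can always generate $L_i$. Our constructions use it to divide units with the same $W_i$ between groups. The lower bounds cover all algorithms, including those that ignore it.

The CATE is $\tau(w)=\E\{Y_i(1)-Y_i(0)\mid W_i=w\}$. We write $U_i=2(2T_i-1)Y_i\in[-1,1]$ for the transformed outcome. An ML algorithm $F$ maps the training data, and possibly an independent random seed, to a real-valued scoring rule $\hat s$. The population quantiles of $\hat s(X_i)$ define $K$ groups of probability $1/K$, with ties split at random. Group $K$ has the highest scores. For a new unit $i$, the two estimands are
\[
\kappa_k=\E\{Y_i(1)-Y_i(0)\mid i\text{ is in group }k,\ \hat s\},\qquad \tau_k(F,n)=\E(\kappa_k).
\]
The training variance is $\V(\kappa_K)$. Let $\tau_k^*$ be the GATES obtained by sorting on the true CATE. The regret is
\[
\Reg_n(F,\cP)=\tau_K^*-\tau_K(F,n)\ \ge\ 0.
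\]

With a fixed number of folds, Assumption~7 of \citet{IL} requires the average effect in a score interval to have $L_2$ norm $o(1/n)$ over training samples. As printed, the norm is uncentered and the interval is fixed, although the assumption is described as a stability condition. We study its centered version for the top sorted group,
\begin{equation}\label{eq:strong}
\V(\kappa_K)=o(n^{-2}).
\end{equation}
The printed version implies Equation~\eqref{eq:strong} when scores are expressed as population quantiles. We also study the much weaker condition
\begin{equation}\label{eq:weak}
\V(\kappa_K)=o(n^{-1}),
\end{equation}
under which the two estimands differ by a negligible fraction of a standard error.

\subsection{A Lower Bound for Every Algorithm}

The \emph{binary population} with CATE $\tau$ has conditionally independent potential outcomes in $\{-1/2,1/2\}$ with $\E\{Y_i(t)\mid W_i\}=(t-1/2)\tau(W_i)$.

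Let $d$ be a multiple of $K$. Fix $d$ disjoint sets and a covariate distribution that gives each of them probability $1/d$. Arrange the sets into $d/K$ blocks of $K$. A configuration $\omega$ picks one set from each block, and $\mathcal A_\omega$ denotes the union of the chosen sets. Let $\cP_{\omega,\theta}$ be the binary population with CATE $\theta(\one\{w\in\mathcal A_\omega\}-1/K)$.

\begin{theorem}[Finite-Sample Lower Bound]\label{t1}
Suppose Assumptions~\ref{a1}--\ref{a3} hold. Let $0<\theta_0<\theta_1\le1/2$, and let $F$ satisfy $\Reg_n(F,\cP_{\omega,\theta_1})\le R$ for every $\omega$. Suppose $\epsilon=R/\theta_1+\theta_0\sqrt{2n/d}\le1/8$.
\begin{enumerate}
\item[(a)] Over the populations $\cP_{\omega,\theta}$ with $\theta\in[\theta_0,\theta_1]$,
\[
\sup_{\omega,\theta}\V(\kappa_K)\ \ge\ \frac{(K-1)(1-\theta_1^2)(1-2\epsilon)^2}{n\log^2(\theta_1/\theta_0)}.
\]
\item[(b)] At one of these populations, with probability greater than $1/4$,
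\[
|\kappa_K-\tau_K(F,n)|\ >\ \frac{1}{13\{2/\theta_0+\sqrt n\log(\theta_1/\theta_0)\}}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{s1} contains the proof. The idea is to follow the expected share $g(\theta)$ of the top group that lies in $\mathcal A_\omega$. It is near $1/K$ when the effect is too weak to locate, and near one when the effect is much larger than $R$. A slope $g'(\theta)$ forces the GATES to fluctuate on the scale $\theta g'(\theta)/\sqrt n$. Since $\theta g'(\theta)$ is the slope with respect to $\log\theta$, it cannot be small throughout a logarithmically short interval. Part~(b) shows that the instability is not due to rare training samples.

\subsection{An Algorithm that Attains the Bound}

The lower bound suggests spreading the learning evenly over all logarithmic scales of the effect. The following algorithm does so by giving each unit its own randomly chosen noise level. Let $G(z)=1/(1+e^{-z})$.

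\medskip
\noindent\textbf{Algorithm 1 (Multiscale Sorting).} The inputs are the training data, a fixed partition of $[0,1]^D$ into $d$ cells, and a number $J\ge1$. Set
\[
M=J^3,\qquad\lambda_0=J^3\sqrt{d/n},\qquad\lambda_1=e^J\lambda_0,\qquad\eta=J^2\lambda_1.
\]
\begin{enumerate}
\item Independently give each training unit the sign $+$ with probability $(1+U_i)/2$, and the sign $-$ otherwise. Let $S_j^\pm$ count the units of each sign in cell $j$.
\item Set $a_j^\pm=M+|S_j^\pm+J\Gamma_j^\pm|$, where the $\Gamma_j^\pm$ are independent standard normal variables. Let $\nu=\sum_j(a_j^++a_j^-)$.
\item Estimate the cell probabilities, the cell effects, and the upper-tail rank at noise level $\lambda$ by
\[
q_j=\frac{a_j^++a_j^-}{\nu},\qquad t_j=\frac{a_j^+-a_j^-}{a_j^++a_j^-},\qquad H_\lambda(c)=\sum_jq_j\,G\Big(\frac{t_j-c}{\lambda}\Big).
\]
\item For a new unit in cell $j$, use its lottery number to generate independent variables $\Lambda,\xi,\zeta$. Here $\Lambda$ has density $1/(J\lambda)$ on $[\lambda_0,\lambda_1]$, $\xi$ has distribution function $G$, and $\zeta$ is uniform on $(0,1)$. Return the score
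\[
\hat s=\eta\zeta-H_\Lambda(t_j+\Lambda\xi).
\]
\end{enumerate}
The randomness in Steps 1 and 2 can be generated from the lottery numbers of the training units. The algorithm is then a deterministic function of the training data.

Let $\bar\tau(w)$ be the population average of the CATE over the cell containing $w$.

\begin{theorem}[Training Variance and Regret of Multiscale Sorting]\label{t2}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $\eta\le J^{-4}$. There is a constant $C$, depending only on $K$, such that for every population and every $k$,
\[
\V(\kappa_K)\le\frac{K-1+C/J}{nJ^2},\qquad\V(\kappa_k)\le\frac{C}{nJ^2},
\]
\[
\E|\kappa_k-\tau_k^*|\le K\,\E|\tau(W_i)-\bar\tau(W_i)|+C\eta.
\]
\end{theorem}

Appendix~\ref{s2} contains the proof. The variance bounds do not depend on $d$, and cells may have arbitrarily small probability. The main step is a cancellation. To leading order, the sensitivity of the GATES to the estimated effects at noise level $\lambda$ is a derivative with respect to $\log\lambda$. Averaging over $\Lambda$ leaves two boundary terms divided by $J$. The term $\eta\zeta$ controls the additional sensitivity that arises because the covariate distribution is estimated.

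\subsection{The Exact Trade-off}

For a class of populations and a regret bound $R_n$, define
\[
\mathcal V_n=\inf\Big\{\sup_\cP\V(\kappa_K):\ F\text{ satisfies }\sup_\cP\Reg_n(F,\cP)\le R_n\Big\},
\]
where both suprema are over the class and $\inf\emptyset=\infty$. We consider two classes, each with an arbitrary distribution of $W_i$.
\begin{itemize}
\item In the \emph{cell class}, the CATE is constant on each cell of a given partition into $d_n$ nonempty cells, where $K\le d_n=o(n)$.
\item In the \emph{H\"older class}, the CATE has a version with $|\tau(w)-\tau(w')|\le\|w-w'\|_\infty^\beta$ for a fixed $\beta\in(0,1]$. Here we set $d_n=R_n^{-D/\beta}$.
\end{itemize}
Let $Q_n=nR_n^2/d_n$. The familiar minimax regret rates $\sqrt{d_n/n}$ and $n^{-\beta/(2\beta+D)}$ \citep[compare][]{KT,Yang} correspond to $Q_n\asymp1$.

\begin{theorem}[Exact Trade-off between Regret and Training Variance]\label{t3}
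Suppose Assumptions~\ref{a1}--\ref{a3} hold and $0<R_n\to0$. For either class:
\begin{enumerate}
\item[(a)] there is $c>0$ such that $\mathcal V_n\ge c/\{n\log^2(2+Q_n)\}$ for all large $n$;
\item[(b)] if $Q_n\to\infty$, then
\[
\mathcal V_n=\frac{4(K-1)+o(1)}{n\log^2Q_n}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{s3} contains the proof. It also shows that the theorem holds when the cutoff in the training variance is estimated from a growing evaluation fold, as in the variance formula of \citet{IL}.

It follows that Equation~\eqref{eq:weak} can hold uniformly if and only if $R_n$ exceeds the minimax rate by a diverging factor. The factor may diverge arbitrarily slowly. Further gains are expensive: reducing the training standard deviation to $\delta/\sqrt n$ requires $\log Q_n$ of order $1/\delta$.

\subsection{Implication for Confidence Intervals}

We can quantify the cost of treating the training variance as zero. Take an independent balanced evaluation sample of size $m$, a multiple of $2K$. Let $\hat f_i$ indicate its $m/K$ highest scores. The estimator of \citet{IL} is $\hat\tau_K=(K/m)\sum_iU_i\hat f_i$. Consider the interval $\hat\tau_K\pm z_{1-\alpha/2}\V(\hat\tau_K\mid\hat s)^{1/2}$, which uses the normal quantile and the exact conditional variance.

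\begin{proposition}[Unavoidable Undercoverage]\label{p1}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, $m\asymp n$, and $\alpha\in(0,1)$. Let $F$ have regret at most $R_n$ on the H\"older class, where $R_n=O(n^{-c_0})$ for some $c_0>0$. There is $c>0$ such that, for each large $n$, some population in the class makes the interval cover $\tau_K(F,n)$ with probability at most
\[
1-\alpha-c/\log^2(2+Q_n).
\]
\end{proposition}

Appendix~\ref{s4} contains the proof. For a rate-optimal algorithm, the shortfall does not vanish.

\section{Generalization to Consistent Algorithms}\label{sec:cons}

We call $F$ \emph{consistent} if $\Reg_n(F,\cP)\to0$ at every fixed population. No rate or uniformity is required, and the score need not estimate the CATE.

\subsection{Stability Uniformly over Populations}

\begin{theorem}[Smallest Worst-Case Training Variance]\label{t4}
Under Assumptions~\ref{a1}--\ref{a3}, every consistent algorithm satisfies
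\[
\liminf_{n\to\infty}\ n\log^2n\ \sup_\cP\V(\kappa_K)\ \ge\ 4(K-1),
\]
where the supremum is over all populations. There is a consistent algorithm for which the limit exists and equals $4(K-1)$.
\end{theorem}

Appendix~\ref{s5} contains the proof. The lower bound needs only $K$ covariate cells, so it is not an effect of high dimension. It comes from populations whose heterogeneity is weak but detectable.

\subsection{Stability at a Fixed Population}

The unfavorable population in Theorem~\ref{t4} may change with $n$. We now hold the population fixed, as \citet{IL} do.

\begin{theorem}[Attainable Rates at Fixed Populations]\label{t5}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, and let $\rho_n>0$.
\begin{enumerate}
\item[(a)] If $n^2\rho_n\to\infty$, there is a consistent algorithm with $\V(\kappa_K)=O(\rho_n)$ at every fixed population.
\item[(b)] Otherwise, no such algorithm exists. More precisely, consider the binary populations with uniform $W_i$ and continuous CATE $\tau:[0,1]^D\to[-1/2,1/2]$. For every consistent algorithm, the set of $\tau$ at which $\V(\kappa_K)=O(\rho_n)$ is meager in the supremum norm.
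\end{enumerate}
\end{theorem}

Appendix~\ref{s6} contains the proof. Taking $\rho_n=n^{-2}$ shows that every consistent algorithm violates Equation~\eqref{eq:strong} at a topologically generic continuous CATE.

The gap between Theorems~\ref{t4} and~\ref{t5} has a geometric explanation. The algorithm in part~(a) maximizes the estimated GATES over a smooth, curved set of assignment probabilities. Estimation errors then affect the true GATES only at second order. This protection disappears as the CATE approaches a constant, because the direction of maximization becomes undetermined.

\section{Concluding Remarks}

We have determined how far stability of the top group's GATES is compatible with learning in balanced experiments with bounded outcomes. On the two classes considered, uniformly negligible training variance is incompatible with rate-optimal regret. Among consistent algorithms, its worst case can fall below $1/n$ only by a factor of order $\log^2n$. At fixed populations, the boundary is $n^{-2}$.

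These results limit arguments that neglect the training variance. They do not rule out inference that accounts for it, or inference on the GATES of the fitted rule. They also do not restrict algorithms that need only be accurate on populations with few units near the cutoff. Algorithm~1 is designed to attain a limit that is approached slowly, and we make no claim about its performance in small samples. The sharp constants for the middle groups, and the trade-off for scoring rules that cannot use a lottery number, remain open.

\clearpage
\appendix
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\LARGE\bf Supplementary Appendix\end{center}

\section{Proof of Theorem~\ref{t1}}\label{s1}

We first record two information inequalities.

\begin{lemma}\label{l1}
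Consider binary populations with a fixed covariate distribution and CATE $\tau=\tau_0+\theta\phi$, where $\phi$ is bounded and $|\tau|\le1/2$. Let $I=\E[\phi(W_i)^2/\{1-\tau(W_i)^2\}]$. Every bounded function $Z$ of the training data and the seed satisfies
\[
|\partial_\theta\E_\theta Z|\le\{nI\,\V_\theta(Z)\}^{1/2},\qquad|\partial_\theta^2\E_\theta Z|\le\sqrt2\,nI\,\V_\theta(Z)^{1/2}.
\]
\end{lemma}

\begin{proof}
The pairs $(W_i,U_i)$ are i.i.d., and they are independent of the treatments, lottery numbers and seed. Given $W_i$, the variable $U_i$ is a sign with mean $\tau(W_i)$. The likelihood relative to $\tau=0$ is therefore $\mathcal L=\prod_i\{1+U_i\tau(W_i)\}$. The variables $s_i=U_i\phi(W_i)/\{1+U_i\tau(W_i)\}$ are independent with mean zero and variance $I$. Hence $\partial_\theta\mathcal L/\mathcal L=\sum_is_i$ and $\partial_\theta^2\mathcal L/\mathcal L=\sum_{i\ne j}s_is_j$ have mean zero, with variances $nI$ and $2n(n-1)I^2$. The two derivatives are the covariances of $Z$ with these variables, and the Cauchy--Schwarz inequality completes the proof.
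\end{proof}

Let $\gamma$ be the share of the top group that lies in $\mathcal A_\omega$. It is a function of $\hat s$ and $\omega$ only. Write $g_\omega(\theta)=\E_{\omega,\theta}(\gamma)$. Since
\[
\kappa_K=\theta(\gamma-1/K),\qquad\tau_K^*=\theta(1-1/K),
\]
the regret bound gives $g_\omega(\theta_1)\ge1-R/\theta_1$ for every $\omega$.

We claim that the average over configurations satisfies
\begin{equation}\label{eq:assouad}
\operatorname{ave}_\omega g_\omega(\theta)\le1/K+\theta\sqrt{2n/d}.
\end{equation}
Set the CATE to zero on one block $b$. The chi-squared divergence of one observation from this modified population is $\theta^2(K-1)/(Kd)$. The Kullback--Leibler divergence of the sample is thus at most $n\theta^2/d$. By Pinsker's inequality and the triangle inequality, configurations that differ only in block $b$ give laws within total variation $\theta\sqrt{2n/d}$.

Let $\gamma_{bj}\in[0,K/d]$ be the share of the top group in the $j$th set of block $b$. Then $\gamma=\sum_b\gamma_{b\omega_b}$ and $\sum_{b,j}\gamma_{bj}=1$. Draw $\omega$ uniformly, and obtain $\omega'$ by redrawing coordinate $b$. Because $\omega_b$ is independent of $\omega'$,
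\[
\operatorname{ave}_\omega\E_{\omega,\theta}(\gamma_{b\omega_b})\le\frac1K\operatorname{ave}_{\omega'}\E_{\omega',\theta}\Big(\sum_j\gamma_{bj}\Big)+\frac Kd\,\theta\sqrt{2n/d}.
\]
Summing over the $d/K$ blocks proves Equation~\eqref{eq:assouad}. From now on, fix an $\omega$ with $g_\omega(\theta_0)\le1/K+\theta_0\sqrt{2n/d}$.

For part~(a), let $v$ be the supremum in the statement, so that $\V_\theta(\gamma)\le v/\theta^2$. Here $I\le(K-1)/\{K^2(1-\theta_1^2)\}$. Lemma~\ref{l1} gives
\[
\frac{K-1}{K}(1-2\epsilon)\le g_\omega(\theta_1)-g_\omega(\theta_0)\le\frac{\sqrt{n(K-1)v}}{K\sqrt{1-\theta_1^2}}\int_{\theta_0}^{\theta_1}\frac{d\theta}{\theta}.
\]
Rearranging proves part~(a).

For part~(b), let $\delta$ be the stated threshold and suppose the claim fails. For each $\theta\in[\theta_0,\theta_1]$, the statistic $\gamma$ then lies with probability at least $3/4$ in a closed interval $\mathcal I_\theta$ of length $2\delta/\theta$. Since $I\le1/3$, Lemma~\ref{l1} shows that changing $\theta$ by at most $n^{-1/2}$ changes any probability by at most $1/(2\sqrt3)<1/2$. Consecutive intervals along the grid $\theta_0,\theta_0+n^{-1/2},\ldots,\theta_1$ therefore intersect. Their union is an interval of length at most
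\[
2\delta\{2/\theta_0+\sqrt n\log(\theta_1/\theta_0)\}=2/13.
\]
By Markov's inequality, the left endpoint of $\mathcal I_{\theta_0}$ is at most $\frac43g_\omega(\theta_0)$, and the right endpoint of $\mathcal I_{\theta_1}$ is at least $1-\frac43R/\theta_1$. The length is thus at least $1-\frac43(1/K+\epsilon)\ge1/6$, a contradiction. \qed

\section{Proof of Theorem~\ref{t2}}\label{s2}

We bound the variance by a weighted gradient with respect to the counts, and then compute that gradient. Until the conclusion, $C$ denotes a numerical constant.

Let $p_j$ and $\bar\tau_j$ be the probability and the average effect of cell $j$, with $\bar\tau_j=0$ if $p_j=0$. Let $\ell=(j,\pm)$ index the $2d$ categories, and put
\[
p_j^\pm=\frac{p_j(1\pm\bar\tau_j)}2,\qquad q_j^\pm=\frac{a_j^\pm}{\nu}=\frac{q_j(1\pm t_j)}2,\qquad\chi^2=\sum_\ell\frac{(p_\ell-q_\ell)^2}{q_\ell}.
\]
The law of the count vector $S$ does not depend on which half is treated, so we condition on the treatments. The units then have independent categories, and $\E(S_\ell)=np_\ell$. By the Cauchy--Schwarz inequality, $\sum_\ell|p_\ell-q_\ell|\le\chi$.

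\subsection{Two Lemmas on the Counts}

\begin{lemma}\label{l2}
If $f$ is continuously differentiable on $[M,\infty)^{2d}$ with bounded gradient, then
\[
\V\{f(a)\}\le(1+C/J)\,\E\sum_\ell a_\ell\{\partial_\ell f(a)\}^2.
\]
\end{lemma}

\begin{proof}
We use two standard inequalities \citep[Chapter~3]{BLM}. The Gaussian Poincar\'e inequality states that $\V\{\varphi(\Gamma)\}\le\E|\nabla\varphi(\Gamma)|^2$ for Lipschitz $\varphi$ and a standard normal vector $\Gamma$. The Efron--Stein inequality states that $\V(Z)\le\sum_i\E(Z-Z_i)^2$ when $Z$ is a function of independent variables and $Z_i$ is any function of all but the $i$th.

Put $\varphi(z)=f(M+|z|)$, with absolute values taken coordinatewise, and $\tilde\varphi(z)=\E\varphi(z+J\Gamma)$. The first inequality gives
\[
\E[\V\{f(a)\mid S\}]\le\frac{J^2}{M}\,\E\sum_\ell a_\ell(\partial_\ell f)^2.
\]
Apply the second by deleting one unit at a time. With $e_\ell$ the $\ell$th coordinate vector,
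\[
\V\{\tilde\varphi(S)\}\le\E\sum_\ell S_\ell\int_0^1\{\partial_\ell\tilde\varphi(S-xe_\ell)\}^2\,dx.
\]
A Gaussian change of measure gives $\partial_\ell\tilde\varphi(S-xe_\ell)=\E_\Gamma\{\mathcal E\,\partial_\ell\varphi(S+J\Gamma)\}$, where $\mathcal E=\exp\{-x\Gamma_\ell/J-x^2/(2J^2)\}$. Hence
\[
S_\ell\{\partial_\ell\tilde\varphi(S-xe_\ell)\}^2\le\E_\Gamma(\mathcal E^2S_\ell/a_\ell)\ \E_\Gamma\{a_\ell(\partial_\ell f)^2\}.
\]
Since $S_\ell/a_\ell\le1+J|\Gamma_\ell|/M$, the first factor is at most $e^{1/J^2}\{1+(J+2)/M\}$. The law of total variance and $M=J^3$ finish the proof.
\end{proof}

\begin{lemma}\label{l3}
We have $\E(1/\nu)\le(1+C/J^3)/n$, $\E(\chi^2/\nu)\le C\lambda_0^2/(nJ^3)$, and $\E(\chi)\le C\lambda_0$.
\end{lemma}

\begin{proof}
Let $\Xi=\sum_\ell(a_\ell-np_\ell)^2/a_\ell$. For a given $\ell$, write $B=M+np_\ell$ and $Z=S_\ell-np_\ell+J\Gamma_\ell$, so that $|a_\ell-B|\le|Z|$. Splitting on whether $|Z|\le B/2$ gives
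\[
\frac{(a_\ell-np_\ell)^2}{a_\ell}\le2M+\frac{2Z^2}{a_\ell}\le2M+\frac{4Z^2}{B}+\frac{8Z^4}{MB^2}.
\]
Since $S_\ell$ is a sum of independent indicators, $\E(Z^2)\le B$ and $\E(Z^4)\le3B^2+B$. Thus $\E(\Xi)\le CdM$.

Next, $dM/n=\lambda_0^2/J^3\le J^{-3}$ and $n\le\E(\nu)\le n+4dM\le5n$. Expanding the squares gives
\[
1+\chi^2=\nu(\Xi+2n-\nu)/n^2.
\]
It follows that $1/\nu\le(\Xi+2n-\nu)/n^2$ and $\chi^2\le\nu\Xi/n^2$. Taking expectations gives the first two claims. The third follows from $\E(\chi)\le\{\E(\nu)\E(\Xi)\}^{1/2}/n$.
\end{proof}

\subsection{Assignment Probabilities and Regret}

For vectors indexed by cells, write $\langle x,y\rangle=\sum_jq_jx_jy_j$, with norm $\|\cdot\|$. For $u\in(0,1)$, define
\[
w_j(\lambda,u)=G\{(t_j-c)/\lambda\},\qquad c=H_\lambda^{-1}(u).
\]
Set $w=0$ for $u\le0$ and $w=\one$ for $u\ge1$. Each $w_j$ is continuous and nondecreasing in $u$, and $\langle w,\one\rangle$ equals $u$ truncated to $[0,1]$.

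Let $\E_L$ denote expectation over $(\Lambda,\zeta)$ with $a$ fixed. A unit in cell $j$ has $\hat s>-u$ with probability $\bar w_j(u)=\E_L\{w_j(\Lambda,u+\eta\zeta)\}$. This function rises from zero to one on $[-\eta,1]$, with a positive derivative in the interior.

Fix $\pi\in(0,1)$, and let $u_\pi$ solve $\sum_jp_j\bar w_j(u_\pi)=\pi$. The total effect in the top fraction $\pi$ of the population is
\[
\Psi(\pi)=\sum_jp_j\bar\tau_j\bar w_j(u_\pi).
\]
With $\Psi(0)=0$ and $\Psi(1)=\E\{\tau(W_i)\}$,
\begin{equation}\label{eq:kappa}
\kappa_k=K\Big\{\Psi\Big(\frac{K-k+1}{K}\Big)-\Psi\Big(\frac{K-k}{K}\Big)\Big\}.
\end{equation}
Let $\tilde u$ be $u_\pi+\eta\zeta$ truncated to $[0,1]$. Since $\E_L(\tilde u)=\langle\bar w(u_\pi),\one\rangle$,
\begin{equation}\label{eq:u}
|\E_L(\tilde u)-\pi|\le\chi,\qquad|\tilde u-\pi|\le\chi+\eta.
\end{equation}

For $u\in[0,1]$, let $\Phi(u)$ be the maximum of $\langle t,x\rangle$ over $x\in[0,1]^d$ with $\langle x,\one\rangle=u$. It is 1-Lipschitz because $|t_j|\le1$. For any such $x$ with $0<u<1$,
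\[
\langle t,x-w\rangle=\langle t-c\one,x-w\rangle\le\sum_jq_j|t_j-c|\,e^{-|t_j-c|/\lambda}\le\lambda.
\]
Therefore, for all $u\in[0,1]$,
\begin{equation}\label{eq:opt}
0\le\Phi(u)-\langle t,w(\lambda,u)\rangle\le\lambda.
\end{equation}

Let $\Psi^*(\pi)$ be the total effect in the top fraction $\pi$ under the true CATE. Replacing $\tau$ by $\bar\tau$ changes the total effect of any group by at most $\E|\tau-\bar\tau|$. Replacing $(p,\bar\tau)$ by $(q,t)$ changes its total effect and its probability by at most $\chi$ each. Hence $\Psi^*(\pi)\le\Phi(\pi)+\E|\tau-\bar\tau|+2\chi$. Equations~\eqref{eq:u} and~\eqref{eq:opt} give $\Psi(\pi)\ge\Phi(\pi)-\lambda_1-\eta-2\chi$. Consequently,
\[
0\le\Psi^*(\pi)-\Psi(\pi)\le\E|\tau-\bar\tau|+2\eta+4\chi.
\]
Equation~\eqref{eq:kappa} and Lemma~\ref{l3} now give the last claim of the theorem.

\subsection{The Gradient}

For $u\in(0,1)$, let $g_j=G'\{(t_j-c)/\lambda\}\in(0,1/4]$. Implicit differentiation gives $\dot w:=\partial_uw=g/\langle g,\one\rangle$. At fixed $(\lambda,u)$, the differential of $w$ with respect to $(t,q)$ is
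\[
\delta w=\mathsf A\,\delta t-\dot w\sum_jw_j\,\delta q_j,\qquad(\mathsf Ax)_j=\frac{g_j(x_j-\langle\dot w,x\rangle)}{\lambda}.
\]
For $u\notin(0,1)$, set $\mathsf A=0$ and $\dot w=0$. The operator $\mathsf A$ is self-adjoint for $\langle\cdot,\cdot\rangle$, annihilates constants, and satisfies $0\le\langle x,\mathsf Ax\rangle\le\|x\|^2/(4\lambda)$. Since $w$ depends on $(t,\lambda)$ only through $t/\lambda$,
\begin{equation}\label{eq:euler}
\mathsf At=-\lambda\,\partial_\lambda w.
\end{equation}

We have $\dot w_j\le1/q_j$, so these derivatives are locally bounded in $a$, uniformly in $u$ and $\lambda\in[\lambda_0,\lambda_1]$. Dominated convergence shows that $\bar w$ is continuously differentiable in $(u,a)$. By the implicit function theorem, $u_\pi$ and $\Psi=\Psi(\pi)$ are continuously differentiable in $a$. Below, $w$, $\dot w$ and $\mathsf A$ are evaluated at $(\Lambda,u_\pi+\eta\zeta)$ unless arguments are shown.

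Define the average effect at the population cutoff and a vector $y$ by
\[
\mu=\frac{\sum_jp_j\bar\tau_j\bar w_j'(u_\pi)}{\sum_jp_j\bar w_j'(u_\pi)}\in[-1,1],\qquad y_j=\frac{p_j(\bar\tau_j-\mu)}{q_j}.
\]
Then $\E_L\langle y,\dot w\rangle=0$. Subtract $\mu$ times the differential of the constraint $\sum_jp_j\bar w_j(u_\pi)=\pi$ from the differential of $\Psi$. The term in $\delta u_\pi$ cancels, leaving
\[
\delta\Psi=\langle h,\delta t\rangle+\sum_jb_j\,\delta q_j,\qquad h=\E_L(\mathsf Ay),\qquad b=-\E_L(\langle y,\dot w\rangle w).
\]
The chain rule gives $\partial\Psi/\partial a_j^\pm=\{h_j(\pm1-t_j)+b_j-\langle b,\one\rangle\}/\nu$. Since $a_j^\pm=\nu q_j(1\pm t_j)/2$,
\begin{equation}\label{eq:grad}
\sum_\ell a_\ell(\partial_\ell\Psi)^2=\frac1\nu\sum_jq_j\big\{(1-t_j^2)h_j^2+(b_j-\langle b,\one\rangle)^2\big\}\le\frac{\|h\|^2+\|b\|^2}{\nu}.
\end{equation}
Write $y=t-\mu\one+r$. Then
\[
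q_jr_j=(1-\mu)(p_j^+-q_j^+)-(1+\mu)(p_j^--q_j^-),
\]
and the Cauchy--Schwarz inequality within each cell gives $\|r\|\le2\chi$.

\paragraph{Bound on $h$.}
Let $w^0=w(\lambda_0,\tilde u)$ and $w^1=w(\lambda_1,\tilde u)$. Integrating Equation~\eqref{eq:euler} against the density $1/(J\lambda)$ yields
\[
\E_L(\mathsf At)=\E_L(w^0-w^1)/J.
\]
Suppose $0<\tilde u<1$. The two logistic curves that define $w^0$ and $w^1$ cross at a single point $t^*$, with common value $w^*$. Both $w_j^0-w_j^1$ and $w_j^1-w^*$ have the sign of $t_j-t^*$. Since $\langle w^0-w^1,\one\rangle=0$, it follows that $\langle w^0-w^1,w^1-\tilde u\one\rangle\ge0$. Thus
\[
\|w^0-w^1\|^2\le\|w^0-\tilde u\one\|^2\le\tilde u(1-\tilde u),
\]
which also holds for $\tilde u\in\{0,1\}$. Moreover, $\|\E_L(\mathsf Ar)\|\le2\chi\,\E_L\{1/(4\Lambda)\}\le\chi/(2J\lambda_0)$. Jensen's inequality and Equation~\eqref{eq:u} give
\begin{equation}\label{eq:h}
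J\|h\|\le\sqrt{\pi(1-\pi)+\chi}+\chi/(2\lambda_0).
\end{equation}

\paragraph{Bound on $b$.}
The average of $\dot w$ over $\zeta$ at $\Lambda=\lambda$ is
\[
\Delta_\lambda=\{w(\lambda,u_\pi+\eta)-w(\lambda,u_\pi)\}/\eta.
\]
Its entries lie in $[0,1/\eta]$, and $\langle\Delta_\lambda,\one\rangle\le1$ does not depend on $\lambda$. Hence $\|\Delta_\lambda\|\le\eta^{-1/2}$ and $\E_L|\langle y,\dot w\rangle|\le2+2\chi\eta^{-1/2}$. Similarly, $\|w-w(\Lambda,u_\pi)\|\le\eta^{1/2}$. Replacing $w$ by $w(\Lambda,u_\pi)$ in the definition of $b$ gives
\[
\|b\|\le2\eta^{1/2}+2\chi+\E_L|\langle y,\Delta_\Lambda\rangle|.
\]
By Equation~\eqref{eq:opt} and $y=t-\mu\one+r$, the quantity $\langle y,\Delta_\lambda\rangle$ is within $\lambda_1/\eta+2\chi\eta^{-1/2}$ of a number that does not depend on $\lambda$. Its mean over $\Lambda$ is zero, so its absolute value is at most twice this amount. We have $J^2\lambda_0\le\eta\le\eta^{1/2}\le J^{-2}$ and $\lambda_1/\eta=J^{-2}$. Therefore
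\begin{equation}\label{eq:b}
J\|b\|\le J\big(2\eta^{1/2}+2\lambda_1/\eta+6\chi\eta^{-1/2}\big)\le4/J+6\chi/\lambda_0.
\end{equation}

\paragraph{Conclusion.}
Combine Equations~\eqref{eq:grad}--\eqref{eq:b}, and use $\chi\le\chi/\lambda_0\le1/J+J\chi^2/\lambda_0^2$. This gives
\[
\sum_\ell a_\ell(\partial_\ell\Psi)^2\le\frac{\pi(1-\pi)+C/J+CJ\chi^2/\lambda_0^2}{\nu J^2}.
\]
Since $\chi^2\le\nu/M$, the gradient is bounded and Lemma~\ref{l2} applies. Together with Lemma~\ref{l3}, it gives
\begin{equation}\label{eq:psi}
\V\{\Psi(\pi)\}\le\frac{\pi(1-\pi)+C/J}{nJ^2}\qquad\text{for every }\pi\in(0,1).
\end{equation}
Both variance bounds follow from Equation~\eqref{eq:kappa}. In particular, $\kappa_K=K\Psi(1/K)$. \qed

\section{Proof of Theorem~\ref{t3}}\label{s3}

\paragraph{Lower bounds.}
Increasing $R_n$ can only decrease $\mathcal V_n$. We may therefore increase it until $Q_n\ge1$, which preserves $R_n\to0$ and changes $\log(2+Q_n)$ by a bounded factor. Fix $A\ge20$ and set $\theta_1=AR_n$.

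For the cell class, use $d=K\lfloor d_n/K\rfloor$ of the cells. For the H\"older class, let $N$ be the largest multiple of $K$ with $(2N)^{-\beta}\ge\theta_1$. Divide $[0,1]^D$ into $d=N^D$ equal cubes, and let $W_i$ be uniform on the union of their concentric subcubes of side $1/(2N)$. Distinct subcubes are at distance at least $1/(2N)$. For $\theta\le\theta_1$, the CATE of $\cP_{\omega,\theta}$ thus satisfies the H\"older condition on this union. The formula $\inf_{w'}\{\tau(w')+\|w-w'\|_\infty^\beta\}$ extends it to the whole cube.

In both cases, $d\le d_n$ and $d\asymp d_n$. Set $\theta_0=A^{-1}\sqrt{d/n}$. For large $n$, we have $\theta_0<\theta_1\le1/2$ and
\[
\epsilon=(1+\sqrt2)/A\le1/8,\qquad\log(\theta_1/\theta_0)=\tfrac12\log Q_n+O(1).
\]
Theorem~\ref{t1}(a) with $A=20$ proves part~(a). Letting $n\to\infty$ and then $A\to\infty$ proves the lower bound in part~(b).

\paragraph{Upper bound.}
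For the cell class, run Algorithm~1 on the given partition, so that $\bar\tau=\tau$ almost surely. For the H\"older class, use $\lceil(2K/R_n)^{1/\beta}\rceil^D$ equal cubes, so that $K\E|\tau-\bar\tau|\le R_n/2$. In both cases the number of cells satisfies $d\asymp d_n$.

Choose $J$ to solve $J^9e^J\sqrt{d/n}=R_n$. Then $J\sim\frac12\log Q_n$ and $\eta=R_n/J^4$. For large $n$, Theorem~\ref{t2} gives regret at most $R_n$ and training variance at most $\{4(K-1)+o(1)\}/(n\log^2Q_n)$. \qed

\paragraph{The minimax regret rate.}
Theorem~\ref{t2} with $J=1$ gives regret at most $K\E|\tau-\bar\tau|+C\sqrt{d/n}$. Conversely, Equation~\eqref{eq:assouad} gives worst-case regret at least $\theta/4$ whenever $\theta\sqrt{2n/d}\le1/4$. Taking $d\asymp d_n$ for the cell class and $d\asymp n^{D/(2\beta+D)}$ for the H\"older class confirms the rates quoted in the text.

\paragraph{Estimated cutoffs.}
Let $\tilde\kappa_K$ be the expected effect, given $\hat s$, of a unit ranked in the top $m/K$ of an evaluation fold of size $m\to\infty$. A unit is so ranked when its upper-tail population rank is below $B$, the $(m/K)$th smallest of $m-1$ independent uniform variables. Thus $\E(B)=1/K$ and $\tilde\kappa_K=K\E_B\{\Psi(B)\}$, where $\Psi(\pi)$ is the total effect in the top fraction $\pi$ under $\hat s$.

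Jensen's inequality and Equation~\eqref{eq:psi} give the same upper bound for $\V(\tilde\kappa_K)$. Under $\cP_{\omega,\theta}$, we have $\tilde\kappa_K=\theta(\tilde\gamma-1/K)$ for a statistic with $|\tilde\gamma-\gamma|\le K\E|B-1/K|\to0$. The proof of Theorem~\ref{t1}(a) then applies with $\epsilon+o(1)$ in place of $\epsilon$. Hence Theorem~\ref{t3} also holds with $\V(\tilde\kappa_K)$ in place of $\V(\kappa_K)$.

\section{Proof of Proposition~\ref{p1}}\label{s4}

Use the H\"older populations of Appendix~\ref{s3} with $A=20$, so that $\theta_1$ is polynomially small in $n$. Condition on $\hat s$. Then
\[
\hat\tau_K-\kappa_K=\theta(\hat\gamma-\gamma)+\frac Km\sum_i\{U_i-\tau(W_i)\}\hat f_i,\qquad\hat\gamma=\frac Km\sum_i\one\{W_i\in\mathcal A_\omega\}\hat f_i.
\]
Let $f_i$ indicate the population top group, using the same tie-breaking variables as $\hat f_i$. The two sets of selected units are nested, so $\sum_i|\hat f_i-f_i|=|\sum_if_i-m/K|$. It follows that $\E\{(\hat\gamma-\gamma)^2\mid\hat s\}=O(1/m)$.

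Given also the evaluation covariates and tie-breaking variables, the sum of residuals has $m/K$ independent, bounded, centered terms with variances in $[1-\theta^2,1]$. Hence, given $\hat s$, the variable $\sqrt{m/K}(\hat\tau_K-\kappa_K)$ has variance $1+O(\theta_1^2)$. By the Berry--Esseen theorem, it is within Kolmogorov distance $O(\theta_1+m^{-1/2})$ of a standard normal variable $Z$. These bounds are uniform in $\hat s$.

There is $c_\alpha>0$ such that $\Pr(|Z+x|\le z_{1-\alpha/2})\le1-\alpha-c_\alpha\min(x^2,1)$ for all $x$. The coverage is therefore at most
\[
1-\alpha-c_\alpha\,\E\min\Big[\frac mK\{\kappa_K-\tau_K(F,n)\}^2,\ 1\Big]+O(\theta_1+m^{-1/2}).
\]
Since $1/\theta_0=O(\sqrt n)$, Theorem~\ref{t1}(b) provides a population at which the expectation is at least a constant multiple of $1/\log^2(2+Q_n)$. The remainder is of smaller order because $\log(2+Q_n)=O(\log n)$. \qed

\section{Proof of Theorem~\ref{t4}}\label{s5}

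Apply Theorem~\ref{t1}(a) with $d=K$, a fixed $\theta_1$, and $\theta_0=1/(\sqrt n\log n)$. There are only $K$ populations $\cP_{\omega,\theta_1}$, so consistency gives $\epsilon\to0$. The limit inferior is thus at least $4(K-1)(1-\theta_1^2)$. Now let $\theta_1\to0$.

For the upper bound, run Algorithm~1 on $d=\lceil\log n\rceil^D$ equal cubes with $J^9e^J=\sqrt{n/d}$. Then $J\sim\frac12\log n$ and $\eta=J^{-4}\to0$. At every population, $\E|\tau-\bar\tau|\to0$ as the cubes shrink. Indeed, this holds for continuous functions, which are dense in $L_1$, and conditional expectation is a contraction in $L_1$. Theorem~\ref{t2} gives both consistency and the matching variance bound. \qed

\section{Proof of Theorem~\ref{t5}}\label{s6}

\subsection{Attainability}

We construct an algorithm $F_N$ for each integer $N\ge2$, and then let $N$ grow slowly. Put $\pi=1/K$, and divide $[0,1]^D$ into $d=N^D$ equal cubes. On $(0,1)^d$, define
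\[
\Omega(x)=\sum_j\Big\{\pi\log\frac{\pi}{x_j}+(1-\pi)\log\frac{1-\pi}{1-x_j}\Big\}.
\]
This function has a positive definite Hessian and compact sublevel sets. It vanishes at $\pi\one$, and $\partial_j\Omega$ has the sign of $x_j-\pi$. Choose $B_N>0$ so that $\{\Omega\le B_N\}$ contains $(1-1/N)[0,1]^d+\pi\one/N$.

Let $\vartheta=(p,r)$, where $p$ is a probability vector and $|r_j|\le p_j$. For a population, $p_j$ is the probability of cell $j$ and $r_j=p_j\bar\tau_j$. Suppose that $r$ is not a multiple of $p$. Let $x=x(\vartheta)$ solve
\[
\max_x\ r^\top x\quad\text{subject to}\quad p^\top x=\pi,\quad\Omega(x)\le B_N.
\]
The objective is nonconstant on the hyperplane, and $\pi\one$ is strictly feasible. The solution is therefore unique, and it is characterized by
\[
r=\mu p+\lambda\nabla\Omega(x),\qquad p^\top x=\pi,\qquad\Omega(x)=B_N,\qquad\lambda>0.
\]
The Jacobian of this system in $(x,\mu,\lambda)$ is nonsingular, because $\lambda\nabla^2\Omega$ is positive definite and $p,\nabla\Omega(x)$ are linearly independent. Hence $x$ and $z=r-\mu p$ are smooth in $\vartheta$.

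The vector $z$ is nonzero. Its $j$th entry has the sign of $x_j-\pi$ and vanishes if $p_j=0$. Since $\sum_jp_j(x_j-\pi)=0$, it has entries of both signs. There is thus a unique real $b$ with $\sum_jz_je^{bz_j}=0$, and $b$ is smooth in $z$. Set $v_j=e^{bz_j}>0$, so that $z^\top v=0$.

The algorithm $F_N$ estimates $\vartheta$ by
\[
\hat p_j=\frac1n\sum_i\one\{W_i\in\text{cell }j\},\qquad\hat r_j=\frac1n\sum_iU_i\one\{W_i\in\text{cell }j\}.
\]
It computes $\hat x$ and $\hat v$ from $\hat\vartheta$, and gives a unit in cell $j$ the score $(\hat x_j-L_i)/\hat v_j$. If $\hat r$ is a multiple of $\hat p$, it uses the score $L_i$. Given the treatments, $\hat\vartheta$ is an unbiased average of independent bounded vectors. The Euclidean error $\delta=|\hat\vartheta-\vartheta|$ therefore satisfies $\E(\delta^4)=O(n^{-2})$.

Let $\Theta_N$ be the compact set of $\vartheta$ with $\sum_j|r_j-p_j\sum_lr_l|\ge1/N$. The following bounds are uniform over $\Theta_N$, with constants depending on $N$. For small $\delta$, the top group contains the fraction $\hat x_j+u\hat v_j\in(0,1)$ of cell $j$, where
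\[
u=(\pi-p^\top\hat x)/(p^\top\hat v)=O(\delta).
\]
Using $r=\mu p+z$, we obtain
\[
\kappa_K/K-r^\top x=z^\top(\hat x-x)+u\,z^\top\hat v.
\]
The first term is $O(\delta^2)$ by Taylor's theorem, since $\Omega(\hat x)=\Omega(x)$ and $z=\lambda\nabla\Omega(x)$. The second is $O(\delta^2)$ since $z^\top v=0$. The left side is bounded, so it is $O(\delta^2)$ for all $\delta$.

Shrinking the best cell-level assignment toward $\pi\one$ by the fraction $1/N$ makes it feasible and costs at most $1/N$. Consequently, there is a constant $C_N$ such that, for all $n$ and all populations with $\vartheta\in\Theta_N$,
\[
\V(\kappa_K)\le\frac{C_N}{n^2},\qquad\Reg_n(F_N,\cP)\le K\,\E|\tau-\bar\tau|+\frac KN+\frac{C_N}{n}.
\]
Since $n^2\rho_n\to\infty$, we can let $N=N(n)\to\infty$ so slowly that $C_{N(n)}\le\min(n^2\rho_n,\sqrt n)$ for all large $n$. Use $F_{N(n)}$ at sample size $n$.

If the CATE is almost surely constant, the regret and the training variance are zero. Otherwise,
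\[
\sum_j\Big|r_j-p_j\sum_lr_l\Big|=\E|\bar\tau-\E\tau|\longrightarrow\E|\tau-\E\tau|>0,
\]
so $\vartheta\in\Theta_N$ for all large $N$. The regret then tends to zero, and the training variance is eventually at most $\rho_n$.

\subsection{Impossibility}

Fix a consistent algorithm. Let $\mathcal C$ be the complete metric space of CATEs in part~(b). We show that every nonempty open set $\mathcal O\subset\mathcal C$ satisfies
\begin{equation}\label{eq:open}
n^2\sup_{\tau\in\mathcal O}\V(\kappa_K)\longrightarrow\infty.
\end{equation}

Choose $\tau\in\mathcal O$ with $\sup|\tau|<1/2$, and let $c$ be a $(1-1/K)$-quantile of $\tau(W_i)$. For small $\epsilon>0$, the flattened function
\[
\tau_0=c+\operatorname{sign}(\tau-c)\,(|\tau-c|-\epsilon)_+
\]
is in $\mathcal O$, and it equals $c$ on a nonempty open set. The support of $\tau(W_i)$ is an interval because $\tau$ is continuous. It follows that
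\[
\Pr\{\tau_0(W_i)>c\}<1/K<\Pr\{\tau_0(W_i)\ge c\}.
\]
Choose a nonzero continuous $\phi$ with $0\le\phi\le1/2$, supported where $\tau_0=c$. Take the probability of its support to be smaller than both gaps in the last display. Scale it so that $\tau_\theta=\tau_0+\theta\phi\in\mathcal O$ for $|\theta|\le1$. Then $c$ remains an optimal cutoff along this path, and
\[
\tau_K^*(\theta)=c+K\,\E(\tau_\theta-c)_+=\tau_K^*(0)+K\theta_+\E(\phi).
\]

Along the path, $\kappa_K=\gamma_0+\theta\gamma_1$, where the statistics $\gamma_0$ and $\gamma_1$ are the means of $\tau_0$ and $\phi$ in the fitted top group. Their expectations $g_0(\theta)$ and $g_1(\theta)$ are polynomials. Define
\[
\psi=g_0+\theta g_1,\qquad c_1=g_0'+\theta g_1',\qquad c_2=g_0''+\theta g_1''.
\]
Direct differentiation gives $\psi''=2c_1'-c_2$. Let $\sigma_n^2$ be the supremum of $\V(\kappa_K)$ along the path. For each $\theta$, apply Lemma~\ref{l1} to the statistic $\gamma_0+\theta\gamma_1$ with its coefficient held fixed. Since $I\le1$, we get $|c_1|\le\sqrt n\,\sigma_n$ and $|c_2|\le2n\sigma_n$. For $0<h<1$, integration by parts yields
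\[
\psi(h)+\psi(-h)-2\psi(0)=\int_{-h}^h(h-|\theta|)(2c_1'-c_2)\,d\theta\le(4h\sqrt n+2h^2n)\,\sigma_n.
\]
By consistency at the three populations $\theta=-h,0,h$, the left side converges to $Kh\E(\phi)$. Therefore $\liminf_nn\sigma_n\ge K\E(\phi)/(2h)$. Letting $h\to0$ proves Equation~\eqref{eq:open}.

For each $n$, the training variance is continuous in $\tau$. Indeed, both the likelihood and $\kappa_K$ are continuous in $\tau$, uniformly over the data and the seed. The sets
\[
\mathcal C_B=\{\tau\in\mathcal C:\ \V(\kappa_K)\le B\rho_n\text{ for all }n\},\qquad B=1,2,\ldots,
\]
are therefore closed. If $\liminf_nn^2\rho_n<\infty$, Equation~\eqref{eq:open} shows that each has empty interior. Their union is the set on which $\V(\kappa_K)=O(\rho_n)$, so this set is meager. By Baire's theorem, its complement in $\mathcal C$ is dense, and in particular nonempty. \qed

\end{document}
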